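\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\ex}{ex}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{One-Pass Approximation of the Nearest Correlation Matrix\\
using Modified Cholesky Decompositions:\\ Upper and Lower Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A modified Cholesky algorithm is presented which turns a Hermitian $n\times n$
matrix into a correlation matrix row by row. It never looks ahead and never
revises an entry. Nevertheless, its error is bounded in terms of the error of
the nearest correlation matrix.

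Given a bound $\eta$ on the spectral distance to the correlation matrices, the
squared Frobenius error exceeds the minimum by $O(n\eta\log n)$, at a cost of
$O(n^3\log n)$ operations. For $\log n\le\eta\le n^{3/4}$, every row-by-row
method, even a randomized one, has worst-case excess
$\Omega(n\eta\sqrt{\log n})$.

Given a bound $\eps\le n$ on the Frobenius distance, error $O(\sqrt{n\eps})$ is
reached with one Cholesky decomposition and $O(n^2)$ further operations. For
$\eps\ge 1/n$ this order is optimal among row-by-row methods. Neither bound has
to be known if internal restarts are allowed.

For a correlation matrix disturbed by independent Gaussian noise of fixed
variance, a variant with $\frac43n^3+O(n^2)$ operations is optimal up to a factor
$1+o(1)$ with high probability. On the same inputs, Reimer's algorithm with
positive pivots and the rescaled Gill--Murray--Wright and Schnabel--Eskow
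algorithms return the identity matrix up to a vanishing mean squared difference.
\end{abstract}

\section{Introduction}\label{sec:intro}

A matrix of separately estimated correlations is often indefinite and has to be
repaired before it can be used. Reimer \cite{Reimer} proposed to do this inside a
Cholesky decomposition, by shortening every row of the triangular factor that is
too long for the prescribed diagonal. In a fixed order of the variables, each
repaired row then depends only on the rows read so far. Hence variables can be
added to a model without changing correlations that are already in use.

His experiments, with dimensions up to $50$, gave errors close to the minimal
ones. This raises the question whether any method of this kind can be guaranteed
to come close to the nearest correlation matrix. Section~\ref{sec:alg} gives an
algorithm with such a guarantee. Section~\ref{sec:lower} contains lower bounds
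and a comparison with earlier algorithms, and Section~\ref{sec:concl} concludes.

\subsection{Objectives of approximation algorithms}

Let $n\ge2$, let $A\in\mathbb C^{n\times n}$ be Hermitian and let
$y_1,\dots,y_n>0$ be prescribed diagonal values with sum $T$. Denote by $\cE$ the
set of positive semidefinite matrices with diagonal $y$. For $y=\one$, the vector
of ones, these are the correlation matrices, and $T=n$. Define
\[
 d_F:=\min_{C\in\cE}\|A-C\|_F,\qquad d_2:=\min_{C\in\cE}\|A-C\|_2,\qquad
 \ex(B):=\|A-B\|_F^2-d_F^2 .
\]
The number $\ex(B)$ is called the \emph{excess} of $B\in\cE$. As $\cE$ is convex,
it is an upper bound for $\|B-C_*\|_F^2$, where $C_*$ is the element of $\cE$
nearest to $A$ in the Frobenius norm.

The objectives listed in \cite{Reimer} for an approximation $B$ are
semidefiniteness (O1), a small error (O2), a small condition number (O3),
$O(n^2)$ operations beyond a Cholesky decomposition (O4), $O(n)$ extra storage
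(O5), preservation of zero entries (O6) and a prescribed diagonal (O7). Here (O2)
is measured by the excess, and one objective is added. The leading $k\times k$
block of a matrix $X$ is denoted by $X_{[k]}$.
\begin{enumerate}
\item[(O8)] For every $k$, the block $B_{[k]}$ is determined by $A_{[k]}$ and
$y_1,\dots,y_k$.
\end{enumerate}
A method with output in $\cE$ that meets (O8) is called a \emph{one-pass method}.
It may use random numbers and parameters fixed in advance, such as $n$ or a bound
on $d_F$ or $d_2$.

\subsection{Existing approximation methods}

If all of $A$ is available, $C_*$ can be computed iteratively
\cite{Higham,QiSun}. Cheaper upper bounds on $d_F$ are studied by Higham and
Strabi\'c \cite{HighamStrabic}. For unit diagonal and entries of modulus at most
one, they show that their eigensystem bounds overestimate $d_F$ by a factor of at
most $1+n\sqrt n$. Hansen \cite{Hansen} shows that $C_*$ removes asymptotically
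all of a bounded, centered, independent and identically distributed noise. His
argument pairs the trace of a correlation matrix with the spectral norm of the
noise, as in \cite{Chatterjee}, and this pairing is used below as well. None of
these methods meets (O8).

Shrinking towards a target matrix can preserve one given leading block
\cite{Shrinking}. If $A$ has unit diagonal and $\eps\ge d_F$ is known,
$(A+\eps I)/(1+\eps)$ is a one-pass approximation. Its error can be of order
$n\eps$ for $\eps\le1$.

The modified Cholesky algorithms of $LDL^T$ type in \cite{GMW,SE90,SE99,Fang}
increase the diagonal of $A$ and meet (O7) after a rescaling. Reimer's algorithm
meets (O7) directly, and (O8) if the order is fixed. It minimizes the error added
by each single row. However, the a priori error bound in
\cite[Theorem~5]{Reimer} depends on the size of the entries and not on the
distance to $\cE$. The condition number bound in \cite[Theorem~4]{Reimer} is
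exponential in $n$.

Irrevocable decisions have been studied for other matrix problems, among them
principal component analysis \cite{KarninLiberty}, metric embedding
\cite{NewmanRabinovich} and factorization norms \cite{NTU}. The last of these
works also maintains an increasing sequence of semidefinite matrices. Exponential
prices and the repeated enlargement of a guess are taken from online load
balancing \cite{Aspnes}, and so is the halving construction \cite{ANR} behind
Theorem~\ref{thm:lower2}.

\subsection{Results}

The new algorithm has an integer parameter $J\ge0$. For correlation matrices,
Corollary~\ref{cor:main} and Theorem~\ref{thm:cost} give the following
guarantees. The operation counts refer to real matrices and to the computation of
a triangular factor of $B$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
given bound & $J$ & operations & excess at most\\ \hline
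$\eps\ge d_F$ & $0$ & $\frac13n^3+O(n^2)$ & $164\,n\eps$\\
$\eta\ge d_2$ & $1$ & $\frac43n^3+O(n^2)$ & $328\,n^{5/4}\eta$\\
$\eta\ge d_2$ & $\lceil\log_2n\rceil-1$ & $O(n^3\log n)$ &
 $232\,n\eta\lceil\log_2n\rceil$\\ \hline
\end{tabular}
\end{center}
By Theorem~\ref{thm:free}, the same error bounds hold with larger constants and
with $d_F$ and $d_2$ in place of $\eps$ and $\eta$ if no bound is given. In
particular, one deterministic one-pass method satisfies
\begin{equation}\label{eq:headline}
 \|A-B\|_F^2\le d_F^2+O(n\,d_2\log n)\qquad\text{for all Hermitian }A .
\end{equation}
The factor in front of $d_F^2$ is one. For independent noise of fixed variance,
$d_F^2$ has order $n^2$, whereas $nd_2=O(n^{3/2})$. So for such data the ban on
revising entries costs nothing asymptotically.

The first line of the table gives the optimal order of the error for
$1/n\le\eps\le n$ (Theorem~\ref{thm:lowerF}). The factor $\log n$ in
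\eqref{eq:headline} cannot be replaced by $o(\sqrt{\log n})$
(Theorem~\ref{thm:lower2}). The gap between these two logarithms remains open.
The algorithm does not meet (O6), and no one-pass method satisfying
\eqref{eq:headline} does (Theorem~\ref{thm:sparse}). All results assume exact
arithmetic.

\section{The approximation algorithm}\label{sec:alg}

In this section vectors are rows, $|\cdot|$ is the Euclidean norm and $e_k$ is
the $k$-th unit vector. Vectors are padded with zeros where necessary. The
semidefinite order is written $\preceq$.

\subsection{The FACTOR algorithm}

The algorithm rests on two ideas. First, the modifications are not fed back into
the elimination. The unmodified Cholesky factor $L$ of a shifted matrix
$A+\tau I$ is computed, and the factor $V$ of $B=VV^H$ is derived from it.

Second, a row of $L$ that is too long need not be shortened equally in all
directions. The identity is split into semidefinite matrices $D_0,\dots,D_J$, and
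shortening within $D_j$ has the price $b^j$. Whatever is removed at one price
makes its direction more expensive for later rows. This keeps the changes from
piling up in one direction, so that $\|V-L\|_2$ stays small.

\begin{algorithm}[ht]
\caption{FACTOR}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $A$, $y$, an integer $J\ge0$, $b\ge1$, $\eps>0$
\Statex \textbf{Output:} a lower triangular matrix $V$, row by row, or failure
\State $\tau\gets(J+2)\eps$, \ $\theta\gets8\eps/(J+1)$, \ $D_0\gets I$, \
       $D_j\gets0$ for $1\le j\le J$
\For{$k\gets1,\dots,n$}
 \State $\ell_k\gets(A_{k1},\dots,A_{k,k-1})\,L_{[k-1]}^{-H}$, \
        $\pi_k\gets A_{kk}+\tau-|\ell_k|^2$
 \State \textbf{fail} if $\pi_k\le0$ or $|A_{kk}-y_k|>\eps$ or
        $|\ell_k|^2-y_k>\theta/8$ \Comment{first test}
 \State row $k$ of $L$ $\gets\ell_k+\sqrt{\pi_k}\,e_k$
 \If{$|\ell_k|^2\le y_k$}
  \State $z_{kj}\gets0$ for $0\le j\le J$
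 \Else
  \State $a_j\gets\ell_kD_j\ell_k^H$ for $0\le j\le J$, \
         $\lambda\gets|\ell_k|/\sqrt{y_k}-1$
  \State double $\lambda$ as long as
         $\sum_j\bigl(\frac{b^j}{\lambda+b^j}\bigr)^2a_j>y_k$
  \State $z_{kj}\gets\frac{\lambda}{\lambda+b^j}\,\ell_kD_j$ for $0\le j\le J$
 \EndIf
 \State subtract $z_{kj}^Hz_{kj}/\theta$ from $D_j$ and add it to $D_{j+1}$
        for $0\le j<J$
 \State \textbf{fail} if $\sum_{i\le k}|z_{iJ}|^2>\theta$ \Comment{second test}
 \State $v_k\gets\ell_k-\sum_jz_{kj}$
 \State row $k$ of $V$ $\gets v_k+\sqrt{y_k-|v_k|^2}\,e_k$
\EndFor
\end{algorithmic}
\end{algorithm}

The parameter $\eps$ is meant to bound the distance from $A$ to $\cE$ in the norm
\[
 \nu(E):=\max\bigl\{\sqrt b\,\|E\|_2,\ b^{-J/2}\|E\|_F\bigr\}\ \ge\ \|E\|_2 .
\]
If it does, neither test fails, as shown in Subsection~\ref{sub:term}.

\subsection{Positive semidefiniteness and diagonal values}

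The first lemma makes no assumption on $A$. It shows that the algorithm is well
defined and that $V$ stays close to $L$.

\begin{lemma}\label{lem:inv}
After every update, $D_j\succeq0$ for all $j$ and $\sum_jD_j=I$. The vectors
$z_{kj}$ vanish outside the first $k-1$ coordinates. If step $k$ is completed,
then $|v_k|^2\le y_k$ and
\[
 \|V_{[k]}-L_{[k]}\|_2\le(\sqrt3+\sqrt8)\sqrt{(J+1)\eps}.
\]
\end{lemma}

\begin{proof}
The updates preserve $\sum_jD_j$. By induction, the matrices $D_j$ before step
$k$ differ from their initial values only in the leading block of order $k-1$.
This gives the claim about $z_{kj}$.

Assume that all $D_j$ are semidefinite before step $k$, that the first test is
passed and that $x:=|\ell_k|^2-y_k>0$. Put
\[
 s_j(\lambda):=\frac{\lambda}{\lambda+b^j},\qquad
 \varphi(\lambda):=\sum_j(1-s_j(\lambda))^2a_j .
\]
Since $a_j\ge0$ and $\sum_ja_j=|\ell_k|^2$, the function $\varphi$ decreases
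strictly and lies between $|\ell_k|^2(1+\lambda)^{-2}$ and
$|\ell_k|^2(1+\lambda b^{-J})^{-2}$. Let $\lambda_0$ be the initial value of
$\lambda$ and let $\lambda^*$ solve $\varphi(\lambda^*)=y_k$. Then
\begin{equation}\label{eq:bracket}
 \lambda_0\le\lambda^*\le b^J\lambda_0 ,
\end{equation}
so the final $\lambda$ lies in $[\lambda^*,2\lambda^*]$. The numbers
$s_j:=s_j(\lambda)$ and $s_j^*:=s_j(\lambda^*)$ therefore satisfy
\begin{equation}\label{eq:s}
 s_j\le2s_j^*,\qquad
 \sum_js_ja_j\le2\sum_j\bigl(1-(1-s_j^*)^2\bigr)a_j=2x\le\theta/4 .
\end{equation}
The Cauchy--Schwarz inequality gives $D_j\ell_k^H\ell_kD_j\preceq a_jD_j$. Hence
$z_{kj}^Hz_{kj}\preceq s_j^2a_jD_j\preceq\theta D_j$, and the update keeps every
$D_j$ semidefinite.

With the matrices $D_j$ before the update, $v_k=\sum_j(1-s_j)\ell_kD_j$. For
every unit vector $w$,
\[
 |v_kw^H|\le\sum_j(1-s_j)\sqrt{a_j}\sqrt{wD_jw^H}\le\sqrt{\varphi(\lambda)}
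 \le\sqrt{y_k}.
\]
Thus $|v_k|^2\le y_k$. This also holds if $x\le0$, where $v_k=\ell_k$.

Next, $|V_{kk}-L_{kk}|^2\le\tau+\eps$ is shown. If $x\le0$,
\[
 |V_{kk}-L_{kk}|^2\le|V_{kk}^2-L_{kk}^2|=|y_k-A_{kk}-\tau|\le\tau+\eps .
\]
If $x>0$, both numbers lie in $[0,\sqrt{\tau+\eps}]$. Indeed,
$L_{kk}^2=A_{kk}-y_k+\tau-x\le\tau+\eps$, and \eqref{eq:s} implies
$V_{kk}^2\le-x+2\sum_js_ja_j\le3x\le3\eps\le\tau+\eps$.

Let $Z_j$ have the rows $z_{1j},\dots,z_{kj}$. For $j<J$ the updates give
$Z_j^HZ_j/\theta=D_{j+1}+\dots+D_J\preceq I$, and the second test gives
$\|Z_J\|_F^2\le\theta$. The strictly lower part of $L_{[k]}-V_{[k]}$ is
$\sum_jZ_j$. Therefore
\[
 \|V_{[k]}-L_{[k]}\|_2\le\sqrt{\tau+\eps}+(J+1)\sqrt\theta
 =\sqrt{(J+3)\eps}+\sqrt{8(J+1)\eps}. \qedhere
\]
\end{proof}

So $V$ is lower triangular and its $k$-th row has squared norm $y_k$. If no test
fails, $B=VV^H$ meets (O1), (O7) and (O8).

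\subsection{Successful termination}\label{sub:term}

The next lemma shows that an admissible shortening of all rows is hidden in every
nearby element of $\cE$. Its size is about $\eps/\sqrt\tau$, so it
\emph{decreases} as the shift grows. This is the reason for taking $\tau$ larger
than definiteness requires.

\begin{lemma}\label{lem:hidden}
Let $C\in\cE$ and $E:=A-C$ with $\|E\|_2\le\eps$. Then $A+\tau I=LL^H$ is
positive definite and the first test never fails. Let $g_k$ be the $k$-th row of
$G:=EL^{-H}$, and let $h_k$ consist of the first $k-1$ entries of $g_k$. Then
\[
 |\ell_k-h_k|^2\le y_k\ \text{ for all }k,\qquad
 \|G\|_2^2\le\frac{\|E\|_2^2}{\tau-\eps},\qquad
 \|G\|_F^2\le\frac{\|E\|_F^2}{\tau-\eps}.
\]
\end{lemma}

\begin{proof}
The matrix $M:=A+\tau I$ satisfies $M\succeq C+(\tau-\eps)I$. So it is positive
definite and $\|L^{-1}\|_2^2\le1/(\tau-\eps)$, which gives the bounds on $G$.
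Furthermore
\[
 CL^{-H}=(M-\tau I-E)L^{-H}=L-\tau L^{-H}-G .
\]
As $L^{-H}$ is upper triangular, the first $k-1$ entries in row $k$ of this
matrix form the vector $\ell_k-h_k$. From $C\preceq M$ it follows that
$C^{1/2}M^{-1}C^{1/2}\preceq I$. Hence the whole row has squared norm
$(CM^{-1}C)_{kk}\le C_{kk}=y_k$.

It remains to check the first test. Clearly $\pi_k>0$ and
$|A_{kk}-y_k|=|E_{kk}|\le\eps$. The pivot $\pi_k$ is the minimum of
$wM_{[k]}w^H$ over all $w$ with $w_k=1$, and $M\succeq\tau I+E$. With
$f:=(E_{k1},\dots,E_{k,k-1})$ this yields
\[
 \pi_k\ge\tau+E_{kk}-f(\tau I+E_{[k-1]})^{-1}f^H
 \ge\tau+E_{kk}-\frac{\eps^2}{\tau-\eps}.
\]
Since $\pi_k=y_k+E_{kk}+\tau-|\ell_k|^2$ and $\eps^2/(\tau-\eps)=\theta/8$, the
inequality $|\ell_k|^2-y_k\le\theta/8$ follows.
\end{proof}

The algorithm does not know $h_k$. However, it never pays much more than $h_k$
would cost. Let $\Pi_k:=\sum_jb^jD_j$ be the price matrix after the update in
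step $k$, with $\Pi_0=I$.

\begin{lemma}\label{lem:price}
If the first test is passed in step $k$ and $|\ell_k-h|^2\le y_k$, then
\[
 \sum_jb^j|z_{kj}|^2\le4\,h\Pi_{k-1}h^H .
\]
\end{lemma}

\begin{proof}
Only the case $|\ell_k|^2>y_k$ has to be considered. Take the matrices $D_j$
before the update and put $t_j:=(hD_jh^H)^{1/2}$. The triangle inequality for the
seminorms induced by the $D_j$ gives
\[
 \sum_j(\sqrt{a_j}-t_j)^2\le\sum_j(\ell_k-h)D_j(\ell_k-h)^H\le y_k .
\]
The function $t\mapsto b^jt^2+\lambda^*(\sqrt{a_j}-t)^2$ is minimal at
$t=s_j^*\sqrt{a_j}$. Summation over $j$ and $\varphi(\lambda^*)=y_k$ imply
\[
 \sum_jb^j(s_j^*)^2a_j+\lambda^*y_k\le\sum_jb^jt_j^2+\lambda^*y_k
 =h\Pi_{k-1}h^H+\lambda^*y_k .
\]
Finally, $D_j^2\preceq D_j$ and \eqref{eq:s} give
$|z_{kj}|^2\le s_j^2a_j\le4(s_j^*)^2a_j$.
\end{proof}

The prices only increase. This allows all steps to be compared with $G$ at once.

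\begin{lemma}\label{lem:nofail}
If $\nu(A-C)\le\eps$ for some $C\in\cE$, FACTOR does not fail.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hidden}, only the second test can fail, and
\[
 \|G\|_2^2\le\frac{\theta}{8b},\qquad \|G\|_F^2\le\frac{b^J\theta}{8}.
\]
Suppose that this test is reached in step $k$, and put
$S:=\sum_{i\le k}\sum_jb^j|z_{ij}|^2$. The updates give
\[
 \Pi_i-\Pi_{i-1}=\frac{b-1}{\theta}\sum_{j<J}b^jz_{ij}^Hz_{ij}\succeq0,
 \qquad\text{so}\qquad \tr(\Pi_k-I)\le\frac{bS}{\theta}.
\]
The matrix $\Pi_{i-1}$ is the direct sum of a block of order $i-1$ and an
identity matrix. Hence
$h_i\Pi_{i-1}h_i^H\le g_i\Pi_{i-1}g_i^H\le g_i\Pi_kg_i^H$ for $i\le k$.
Lemmas~\ref{lem:hidden} and~\ref{lem:price} now imply
\[
 S\le4\tr(G\Pi_kG^H)\le4\|G\|_F^2+4\|G\|_2^2\tr(\Pi_k-I)
 \le\frac{b^J\theta}{2}+\frac S2 .
\]
Thus $\sum_{i\le k}|z_{iJ}|^2\le b^{-J}S\le\theta$, and the test is passed.
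\end{proof}

\subsection{Approximation error}

The main theorem follows by combining the preceding lemmas with two standard
estimates from the appendix.

\begin{theorem}\label{thm:main}
Let $C\in\cE$ with $\nu(A-C)\le\eps$. Then FACTOR computes in one pass a lower
triangular $V$ such that $B:=VV^H\in\cE$ and
\[
 \|B-C\|_F^2\le160\,(J+1)\,T\eps,\qquad \ex(B)\le164\,(J+1)\,T\eps .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nofail} all steps are completed. Since
$\|LL^H-C\|_2\le\tau+\eps\le3(J+1)\eps$, Lemma~\ref{lem:sqrt} provides a matrix
$U$ with $UU^H=C$ and $\|L-U\|_2\le\sqrt{3(J+1)\eps}$. Together with
Lemma~\ref{lem:inv},
\[
 \|V-U\|_2^2\le(2\sqrt3+\sqrt8)^2(J+1)\eps\le40\,(J+1)\eps .
\]
Both claims follow from Lemma~\ref{lem:gram}.
\end{proof}

Two choices of $b$ turn $\nu$ into familiar norms.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[a)] If $J=0$, $b=1$ and $\eps\ge d_F$, then $\ex(B)\le164\,T\eps$.
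\item[b)] If $\eta\ge d_2$ is positive, $b=n^{1/(J+1)}$ and $\eps=\sqrt b\,\eta$,
then
\[
 \ex(B)\le164\,(J+1)\,n^{1/(2J+2)}\,T\eta .
\]
For $J+1=\lceil\log_2n\rceil$ this is at most $232\,T\eta\lceil\log_2n\rceil$.
\end{enumerate}
\end{corollary}

\begin{proof}
In a), $\nu$ is the Frobenius norm. In b), $\|E\|_F\le\sqrt n\,\|E\|_2$ implies
$\nu(E)=\sqrt b\,\|E\|_2$, and the last choice of $J$ gives $b\le2$.
\end{proof}

\subsection{Condition number}

Let $0<\delta<\min_ky_k$. If FACTOR is applied to $A-\delta I$ with the diagonal
values $y_k-\delta$, then $B:=VV^H+\delta I$ lies in $\cE$ and has its
eigenvalues in $[\delta,T]$. Hence
\[
 \kappa_2(B)\le T/\delta .
\]
Differences of matrices are not affected by the shift. So
Theorem~\ref{thm:main} remains valid with $\cE$ replaced by
$\{C\in\cE: C\succeq\delta I\}$, also in the definition of the excess. In this
way $\delta$ trades (O2) against (O3).

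\subsection{Choice of $\eps$}

If $\eps$ is too small, the computation has to be repeated with a larger value.
The rows of $B$ already returned must not change, though. The following algorithm
REPAIR achieves this by transporting the old rows into the coordinates of the new
Cholesky factor. It has a parameter $\eps_0>0$ and maintains a square matrix $Y$.

\begin{enumerate}
\item As long as $A_{[k]}$ is semidefinite with diagonal $y_1,\dots,y_k$, return
row $k$ unchanged. At the first other $k$, let both $Y$ and $L_{[k-1]}$ be a
Cholesky factor of $A_{[k-1]}$, possibly singular, and go to 2.
\item Run FACTOR from the beginning with the untried values among
$\eps_0,4\eps_0,16\eps_0,\dots$ in increasing order, until a run completes step
$k$. If $L'$ is its Cholesky factor, set
$Y\gets YL_{[k-1]}^H(L'_{[k-1]})^{-H}$. Make this run the current one, so that
$L\gets L'$.
\item Return $(B_{k1},\dots,B_{k,k-1}):=v_kY^H$ and $B_{kk}:=y_k$. Append to $Y$
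a zero column and then row $k$ of $V_{[k]}$. Stop if $k=n$. Otherwise increase
$k$ and perform step $k$ of the current run. If it fails, go to 2, and if not,
repeat 3.
\end{enumerate}

The errors caused by the restarts form a geometric series.

\begin{theorem}\label{thm:free}
REPAIR is a one-pass method, and $B=A$ if $A\in\cE$. For every $C\in\cE$ and
$\mu:=\max\{\eps_0,\nu(A-C)\}$,
\[
 \max\bigl\{\|B-C\|_F^2,\ \ex(B)\bigr\}\le3000\,(J+1)\,T\mu ,
\]
and at most $2+\log_4(\mu/\eps_0)$ runs are started. If $\eps_0$ is chosen at the
end of 1 as $\max\{-\lambda_{\min}(A_{[k]}),|A_{kk}-y_k|\}$, then
$\mu=\nu(A-C)$.
\end{theorem}

\begin{proof}
Property (O8) and the case $A\in\cE$ are clear. By Lemma~\ref{lem:nofail}, a run
with $\eps\ge\nu(A-C)$ never fails. So the last value of $\eps$ is at most
$4\mu$, which bounds the number of runs. The special choice of $\eps_0$ is
positive and at most $\|A-C\|_2$, which proves the last claim.

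For the error bound, matrices $X$ and $Q$ with $k$ rows and sufficiently many
columns are constructed inductively such that
\[
 XX^H=B_{[k]},\qquad QQ^H=I,\qquad XQ^H=Y .
\]
Put $r:=\|X-L_{[k]}Q\|_2$. At the end of 1, where $k-1$ rows have been returned,
take any $Q$ with orthonormal rows and $X:=L_{[k-1]}Q$. Then $r=0$.

Consider an execution of 2 that changes the shift from $\tau$ to
$\tau'=(J+2)\eps'$, where $\tau=0$ the first time. Write $L$ and $L'$ for the
blocks of order $k-1$. Choose $R$ with $k-1$ orthonormal rows that are orthogonal
to the rows of $X$ and $Q$, and replace $Q$ by
\[
 Q':=(L')^{-1}\bigl(LQ+\sqrt{\tau'-\tau}\,R\bigr).
\]
Then $Q'Q'^H=I$, because $LL^H+(\tau'-\tau)I=L'L'^H$. Moreover
$XQ'^H=YL^H(L')^{-H}$ is the new $Y$. Since $\|L'Q'-LQ\|_2\le\sqrt{\tau'}$, the
number $r$ grows by at most $\sqrt{2(J+1)\eps'}$.

In an execution of 3, append to $Q$ a unit row orthogonal to the rows of $X$ and
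$Q$. Then append to $X$ the last row of $V_{[k]}Q$. The three identities are
preserved. The old rows of $X-L_{[k]}Q$ do not change, and the new one is the
last row of $(V_{[k]}-L_{[k]})Q$. By Lemma~\ref{lem:inv}, all rows appended
during the run with $\eps'$ together increase $r$ by at most
$(\sqrt3+\sqrt8)\sqrt{(J+1)\eps'}$.

Thus $B=XX^H\in\cE$, and each run adds at most $6\sqrt{(J+1)\eps'}$ to $r$.
Summation over the runs gives $r\le12\sqrt{(J+1)4\mu}=24\sqrt{(J+1)\mu}$ at the
end. The last run satisfies $\|LL^H-C\|_2\le4(J+2)\mu+\mu\le9(J+1)\mu$.
Lemma~\ref{lem:sqrt}, applied to $LQ$, yields $U$ with $UU^H=C$ and
$\|X-U\|_2\le27\sqrt{(J+1)\mu}$. Lemma~\ref{lem:gram} and
$4\cdot27^2+4\le3000$ complete the proof.
\end{proof}

The special choice of $\eps_0$, together with $J+1=\lceil\log_2n\rceil$ and
$b=n^{1/(J+1)}$, proves \eqref{eq:headline}.

\subsection{Complexity}

Each additional price level costs as much as three Cholesky decompositions.

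\begin{theorem}\label{thm:cost}
Let $A$ be real and $b^J\le n$. FACTOR needs at most
$(J+\frac13)n^3+O((J+1)n^2)$ operations. REPAIR with a given $\eps_0$ needs
$O(n^3)$ operations plus $O((J+1)n^3)$ per run. For $J=0$, FACTOR meets
{\rm(O4)} and {\rm(O5)}, including the computation of $B$.
\end{theorem}

\begin{proof}
It suffices to store the $J$ sums $D_{j+1}+\dots+D_J$ with $0\le j<J$. In step
$k$, each sum is multiplied by $\ell_k$ and receives one symmetric update of rank
one. This takes $3k^2+O(k)$ operations. The triangular system for $\ell_k$ takes
$k^2+O(k)$. By \eqref{eq:bracket}, $\lambda$ is doubled $O(\log n)$ times, at a
cost of $O(J+1)$ each. Summation over $k$ gives the first claim. REPAIR adds one
semidefinite Cholesky decomposition, $O(n^3)$ operations per restart and $O(n^2)$
per row.

For $J=0$, one has $v_k=\omega_k\ell_k$ with
$\omega_k=\min\{1,\sqrt{y_k}/|\ell_k|\}$. For $j<k$, the identity
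$A_{kj}=\ell_k\ell_j^H+L_{kj}L_{jj}$ gives
\[
 B_{kj}=\omega_k\omega_j(A_{kj}-L_{kj}L_{jj})+\omega_kL_{kj}V_{jj}.
\]
So $B$ is obtained with $O(n^2)$ operations. The matrix $L$ fits into one
triangle of $A$, and only $\omega$ and the diagonals need further storage.
\end{proof}

For $J=0$ the modification is thus a row scaling as in \cite{Reimer}. It is
applied to the factor of a shifted matrix, and the elimination does not see it.

\section{Lower bounds and comparison with other algorithms}\label{sec:lower}

In this section $y=\one$. The lower bounds place no limit on the computing time.
Expectations in their statements refer to the random numbers of the method. In
the first two proofs the input is random as well, and a fixed input is obtained
by averaging.

\subsection{Lower bound for the Frobenius distance}

A one-pass method cannot leave room in every direction that later rows might
need.

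\begin{theorem}\label{thm:lowerF}
Let $n$ be divisible by four and $0<\eps\le n$. For every one-pass method there
is a real symmetric $A$ with unit diagonal and $d_F\le\eps$ such that
\[
 \EE\|A-B\|_F^2\ge\min\{n\eps/8,\ n^2\eps^2/1024\}.
\]
\end{theorem}

\begin{proof}
Let $m:=n/2$ and $\delta:=\sqrt{\eps/n}$. Let $s\in\{\pm1\}^m$ be a uniformly
random column with sum zero, and put
\[
 A:=\begin{pmatrix}\one\one^T&\delta s\one^T\\
 \delta\one s^T&\one\one^T\end{pmatrix}.
\]
The Gram matrix of the unit vectors $(\sqrt{1-\delta^2},\delta s_j)$,
$1\le j\le m$, followed by $m$ copies of $(0,1)$, differs from $A$ only by
$\delta^2(ss^T-\one\one^T)$ in the leading block. Hence
$d_F\le\sqrt2\,m\delta^2\le\eps$.

Let $\rho^2:=\EE\|A-B\|_F^2$. The block $B_{[m]}$ is independent of $s$ and has
trace $m$. Since $\EE\,ss^T=\frac{m}{m-1}(I-\one\one^T/m)$,
\[
 \frac1m\,\EE\,s^TB_{[m]}s
 =\frac{\EE\,\one^T(A_{[m]}-B_{[m]})\one}{m(m-1)}\le\frac{\rho}{m-1}.
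\]
Let $\beta$ consist of the first $m$ entries of a row $k>m$ of $B$. As $B$ is a
correlation matrix, $|\beta s|^2\le s^TB_{[m]}s$. Therefore
\[
 \EE|\delta s^T-\beta|\ge\frac{\delta m-\EE|\beta s|}{\sqrt m}
 \ge\sqrt{\eps/2}-\sqrt{\rho/(m-1)} .
\]
If $\rho\le(m-1)\eps/8$, the right side is at least $\sqrt{\eps/8}$. The two
off-diagonal blocks then give $\rho^2\ge2m\eps/8$. Otherwise
$\rho>(m-1)\eps/8\ge n\eps/32$.
\end{proof}

Conversely, let $A$ have unit diagonal and $d_F\le\eps\le n$.
Corollary~\ref{cor:main}a) gives a squared error of at most $165\,n\eps$. The
matrix $(A+\eps I)/(1+\eps)$ has error at most $n\eps$, because
$\|A-I\|_F\le n+\eps$. Hence the best worst-case error of a one-pass method on
these inputs is
\[
 \Theta\bigl(\min\{n\eps,\sqrt{n\eps}\}\bigr).
\]
Appending an identity block extends this to all $n\ge4$.

\subsection{Lower bound for the spectral distance}

For the spectral distance, an unbounded factor in front of $n\eta$ is
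unavoidable. In the following construction every row has to be shortened, and it
is revealed only later which directions should have been spared.

\begin{theorem}\label{thm:lower2}
There are absolute constants $c>0$ and $n_0$ with the following property. Let
$n\ge n_0$ and $\log n\le\eta\le n^{3/4}$. For every one-pass method there is a
real symmetric $A$ with unit diagonal and $d_2\le\eta$ such that
\[
 \EE\,\ex(B)\ge c\,n\eta\sqrt{\log n}.
\]
\end{theorem}

\begin{proof}
Put $p:=\lfloor\frac18\log_2n\rfloor$ and $q:=\lfloor\eta/(5\sqrt p)\rfloor$. For
large $n$, one has $q\ge\eta/(10\sqrt p)$ and $N:=q(2^{p+1}-2)\le n/2$. Let
$I_0:=\{1,\dots,2^p\}$, let $I_{t+1}$ be a uniformly random half of $I_t$, and
write $I_p=\{i_*\}$.

A matrix $R$ with $n$ rows and $2^p$ columns is built in rounds
$t=0,\dots,p-1$. Round $t$ consists of $q$ copies of a fixed Hadamard matrix of
order $|I_t|$. They are stacked, multiplied by $\sqrt{2/|I_t|}$ and placed in the
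columns $I_t$, with zeros elsewhere. Its rows have squared norm $2$, and its
columns in $I_t$ are orthogonal with squared norm $2q$. The rounds fill $N$ rows,
and the remaining rows are $e_{i_*}$. Let $A$ be $RR^T$ with the diagonal
replaced by ones.

First the distances are bounded. Let $U$ arise from $R$ by setting the columns
$I_t\setminus I_{t+1}$ to zero in round $t$, for all $t$. Its rows are unit
vectors, so $C:=UU^T\in\cE$. If $r_i$ and $u_i$ are the columns of $R$ and $U$
and $f_i:=r_i-u_i$, then
\[
 RR^T-C=\sum_{i\ne i_*}(r_if_i^T+f_iu_i^T).
\]
Here $|f_i|^2=2q$ and $|u_i|^2\le|r_i|^2\le2pq$, so each term has Frobenius norm
at most $4q\sqrt p$. The spaces $\operatorname{span}\{u_i,f_i\}$ are mutually
orthogonal, because different columns are orthogonal within each round. The
matrix $A-C$ is obtained by deleting the diagonal of $RR^T-C$, whose entries are
zero or one. Hence
\[
 d_2\le4q\sqrt p+1\le\eta,\qquad d_F^2\le2^p\eta^2\le n^{7/8}\eta .
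\]

Now write $B$ as the Gram matrix of unit vectors $x_1,\dots,x_n$, and let
$w_{ti}$ be the sum of $R_{ki}x_k$ over the rows $k$ of round $t$. This round has
$q|I_t|$ rows and spectral norm $\sqrt{2q}$, so
$\sum_{i\in I_t}|w_{ti}|^2\le2q^2|I_t|$. By (O8), the numbers $|w_{ti}|$ are
determined by $I_0,\dots,I_t$ and the random numbers of the method. Given these,
$i_*$ is uniform on $I_t$. Thus $\EE|w_{ti_*}|\le\sqrt2\,q$.

Let $k>N$, and let $\alpha$ and $\beta$ consist of the first $N$ entries in row
$k$ of $A$ and $B$. Then $\alpha=(R_{1i_*},\dots,R_{Ni_*})$ and
$|\alpha|^2=2pq$. Since $|x_k|=1$,
\[
 \EE|\beta\alpha^T|\le\sum_t\EE|w_{ti_*}|\le\sqrt2\,pq=|\alpha|^2/\sqrt2 .
\]
It follows that $\EE|\alpha-\beta|\ge(1-1/\sqrt2)|\alpha|$ and therefore
$\EE|\alpha-\beta|^2\ge pq/6$. Summation over $k>N$ and symmetry give
\[
 \EE\,\ex(B)\ge\frac{npq}{6}-n^{7/8}\eta
 \ge\frac{n\eta\sqrt p}{60}-n^{7/8}\eta . \qedhere
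\]
\end{proof}

\subsection{Sparsity}

Every method satisfying \eqref{eq:headline} leaves correlation matrices
unchanged. The next theorem shows that such a method cannot also meet (O6).

\begin{theorem}\label{thm:sparse}
Let $n=2m+2$ with $m\ge1$, and let $\eps>0$. Consider a one-pass method that
preserves zero entries and leaves correlation matrices unchanged. There is an $A$
with $\|A-B\|_F\ge m$, although $A$ is within Frobenius distance $\eps$ of a
correlation matrix with the same zero pattern.
\end{theorem}

\begin{proof}
For small $t>0$, let $C$ be the Gram matrix of $e_1$, of
$\sqrt{1-2t^2}\,e_1+te_2-te_3$, of $m$ copies of $e_2$ and of $m$ copies of
$(e_2+e_3)/\sqrt2$. Let $A$ equal $C$ except for $A_{12}=A_{21}=\sqrt{1-t^2}$.
Then $\|A-C\|_F\to0$ as $t\to0$.

The block $A_{[m+2]}$ is the Gram matrix of $e_1$, of $\sqrt{1-t^2}\,e_1+te_2$
and of $m$ copies of $e_2$. It can be continued to a correlation matrix of order
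$n$, so $B_{[m+2]}=A_{[m+2]}$ by (O8). If $B$ is the Gram matrix of
$x_1,\dots,x_n$, the vectors $x_3,\dots,x_{m+2}$ therefore lie in the span of
$x_1$ and $x_2$. The last $m$ vectors are orthogonal to this span, since zeros
are preserved. So $B$ vanishes at $2m^2$ positions where $A$ equals $1/\sqrt2$.
\end{proof}

\subsection{Comparison with other approximation algorithms}

Reimer's first test scenarios add Gaussian noise to a correlation matrix. This
noise model is now analyzed for large $n$ and an arbitrary correlation matrix.

Call a correlation matrix $B'$ a \emph{scaling} of $A$ if there are
$s,\omega\in[0,1]^n$ and an ordering of the indices such that
\[
 B'_{ij}=\Omega_{ij}A_{ij},\qquad \Omega_{ij}:=s_is_j\,\omega_{m(i,j)}
 \qquad(i\ne j),
\]
where $m(i,j)$ is the later one of $i$ and $j$. All of these may depend on the
whole of $A$. Reimer's algorithm with positive pivots returns a scaling, for
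every permutation strategy \cite[Lemma~4]{Reimer}. If $A$ has unit diagonal, so
does shrinking towards $I$, and so does adding a nonnegative diagonal matrix
followed by rescaling to unit diagonal. The last case covers the $LDL^T$
algorithms of \cite{GMW,SE90,SE99,Fang}. Methods based on eigendecompositions are
not covered.

\begin{theorem}\label{thm:noise}
Fix $\sigma>0$. Let $C$ be a real correlation matrix and $A:=C+\sigma W$, where
$W$ is symmetric with zero diagonal and independent standard normal entries above
it. As $n\to\infty$, the following holds with probability tending to one,
uniformly in $C$. The implied constants depend only on $\sigma$.
\begin{enumerate}
\item[a)] $d_F^2=(1+o(1))\,\sigma^2n^2$.
\item[b)] FACTOR with $J=1$, $b=\sqrt n$ and $\eps=3\sigma n^{3/4}$ gives
\[
 \|B-C\|_F^2\le960\,\sigma n^{7/4},\qquad
 \|A-B\|_F\le\bigl(1+O(n^{-1/4})\bigr)\,d_F .
\]
\item[c)] Every scaling $B'$ of $A$ satisfies
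\[
 \|B'-I\|_F^2=O\bigl(n^{3/2}\sqrt{\log n}\bigr),\qquad
 \ex(B')=\|C-I\|_F^2+o(n^2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
With probability tending to one, $\|W\|_F^2=(1+o(1))n^2$ and
$\|W\|_2\le3\sqrt n$, the latter because $\|W\|_2/\sqrt n\to2$ in probability
\cite{BaiYin}. Then $|\tr(WX)|\le3n^{3/2}$ for every $X\in\cE$, and hence
\begin{equation}\label{eq:noise}
 \|A-X\|_F^2=\sigma^2\|W\|_F^2+\|X-C\|_F^2+O(n^{3/2}).
\end{equation}
This proves a). Part b) follows from a) and Theorem~\ref{thm:main}, since
$\nu(\sigma W)=n^{1/4}\sigma\|W\|_2\le\eps$.

For c), let $\xi_{ij}$ denote either $A_{ij}W_{ij}-\sigma$ or
$|A_{ij}|-\EE|A_{ij}|$. In both cases the $\xi_{ij}$ with $i<j$ are independent
and centered, with subexponential norms bounded in terms of $\sigma$. For fixed
$\Omega_{ij}\in[0,1]$, Bernstein's inequality \cite[Section~2.8]{Vershynin} gives
\[
 \mathbb P\Bigl(\Bigl|\sum_{i<j}\Omega_{ij}\xi_{ij}\Bigr|>u\Bigr)
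 \le2\exp\bigl(-c_\sigma\min\{u^2/n^2,u\}\bigr).
\]
For a fixed ordering, the sum is affine in each single $s_i$ and $\omega_i$. So
its modulus is maximal at some $s,\omega\in\{0,1\}^n$, and only $n!\,4^n$
matrices $\Omega$ have to be considered. Take $u:=Kn^{3/2}\sqrt{\log n}$ with
$K=K(\sigma)$ large. By a union bound, with probability tending to one both sums
have modulus at most $u$ for all admissible $\Omega$ simultaneously.

For a scaling $B'$ this implies
\[
 \sigma\sum_{i<j}\Omega_{ij}\le\tfrac12\tr(WB')+u=O(u).
\]
Since $|B'_{ij}|\le1$ and $\EE|A_{ij}|\le1+\sigma$,
\[
 \|B'-I\|_F^2\le2\sum_{i<j}\Omega_{ij}|A_{ij}|
 \le2(1+\sigma)\sum_{i<j}\Omega_{ij}+2u=O(u).
\]
As $\|C-I\|_F\le n$, it follows that $\|B'-C\|_F^2=\|C-I\|_F^2+o(n^2)$. Now
\eqref{eq:noise} gives the claim about the excess.
\end{proof}

For example, let all off-diagonal entries of $C$ equal $\gamma\in(0,1]$. The
ratio of the error to $d_F$ then tends to $\sqrt{1+\gamma^2/\sigma^2}$ for every
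scaling, which is arbitrarily large for weak noise. For FACTOR it tends to one.

\section{Conclusions}\label{sec:concl}

A correlation matrix can be built row by row, without revisions, with a squared
error that exceeds the minimum by $O(nd_2\log n)$. No such method achieves
$o(nd_2\sqrt{\log n})$ on all inputs. In terms of a known bound
$1/n\le\eps\le n$ on the Frobenius distance, the optimal one-pass error has order
$\sqrt{n\eps}$, and it is attained with $O(n^2)$ operations beyond one Cholesky
decomposition.

Under Gaussian noise of fixed variance, the scalings produced by earlier modified
Cholesky algorithms lose asymptotically all correlations in the mean square
sense. One additional price level suffices to recover them.

The exact power of the logarithm in \eqref{eq:headline} is open. The lower bounds
do not apply to methods that read later rows before fixing earlier ones. The
constants have not been optimized, so the bounds are informative only for large
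$n$ or small distances. Rounding errors and practical performance have not been
examined.

\appendix
\section{Appendix}

\begin{lemma}\label{lem:sqrt}
Let $R\in\mathbb C^{n\times m}$ with $m\ge n$, and let $C\succeq0$ have order
$n$. There is a $U\in\mathbb C^{n\times m}$ with $UU^H=C$ and
$\|R-U\|_2^2\le\|RR^H-C\|_2$.
\end{lemma}

\begin{proof}
Put $M:=RR^H$ and $\delta:=\|M-C\|_2$. Then
$M\preceq(C^{1/2}+\sqrt\delta\,I)^2$. The square root is operator monotone, so
$M^{1/2}\preceq C^{1/2}+\sqrt\delta\,I$. By symmetry,
$\|M^{1/2}-C^{1/2}\|_2\le\sqrt\delta$. Take a polar decomposition $R=M^{1/2}Q$
with $QQ^H=I$, and set $U:=C^{1/2}Q$.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $X$ and $U$ have the same size, with $B=XX^H\in\cE$ and $C=UU^H\in\cE$. Then
\[
 \|B-C\|_F^2\le4T\|X-U\|_2^2,\qquad \ex(B)\le\|B-C\|_F^2+4T\|A-C\|_2 .
\]
\end{lemma}

\begin{proof}
The first inequality follows from $B-C=(X-U)X^H+U(X-U)^H$ and
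$\|X\|_F^2=\|U\|_F^2=T$. With $E:=A-C$, expanding the squares gives
\[
 \ex(B)=\|B-C\|_F^2-\|C_*-C\|_F^2-2\tr(EB)+2\tr(EC_*).
\]
Both traces have modulus at most $T\|E\|_2$, because $B$ and $C_*$ are
semidefinite with trace $T$.
\end{proof}

\end{document}
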